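# The total communication of linear speedup: a cube-root law for distributed convex SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient compression is meant to let $n$ workers train $n$ times faster while exchanging few bits. How few has been unknown, even for smooth convex losses and identically distributed data. Counting everything a worker sends and receives during training, accelerated minibatch SGD uses $\tilde O(d\sqrt\kappa)$ bits, where $d$ is the dimension and $\kappa$ the condition number. The known lower bound for unrestricted protocols is $\Omega(d)$.

We show that the answer is $\tilde\Theta(d\kappa^{1/3})$. This holds when, up to logarithmic factors, the numbers of workers and of steps are at least $\kappa^{2/3}$ and the dimension is at least $\kappa^{4/3}$. The lower bound covers every compressor, optimizer and adaptive communication schedule. The upper bound is a polynomial-time protocol that uses absolute compressors in both directions. Its analysis replaces the total compression error by the correlation between errors and gradients, which we bound by a volume argument.

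## 1 Introduction

Data-parallel training is useful because $n$ workers can reach a given accuracy in a $1/n$ fraction of the time that one worker needs. This *linear speedup* is paid for in communication: workers upload gradients and download models. Quantization and sparsification with error feedback [2, 3, 4] shorten the messages, but shorter messages may require more iterations.

Sahu et al. [1] argued that compression should therefore be judged against a budget for the entire training. They showed that a hard threshold minimizes the total compression error under such a budget, and they analyzed the wider class of absolute compressors. Their optimality result treats the vectors to be compressed as a fixed sequence. In training, those vectors depend on all earlier messages, and the optimizer can also be redesigned.

This leaves the underlying question open: *What is the smallest total communication with which any method achieves linear speedup?*

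We answer it for smooth convex losses with many workers. Let $\kappa=LD^2/\varepsilon$, where $L$ is the smoothness constant, $D$ the distance to a minimizer and $\varepsilon$ the accuracy. Our contributions are the following.

(*i*) **A lower bound for all protocols (§4).** Linear speedup forces the average worker to receive $\tilde\Omega(d\min\{\kappa^{1/3},\sqrt n\})$ bits, even if uploads and computation are free.

(*ii*) **A protocol that beats $d\sqrt\kappa$ (§5).** Linear speedup is achievable with $\tilde O(d(\kappa^{1/3}+\kappa^{1/2}n^{-1/4})+\kappa^{2/3})$ bits per worker, counting both directions. The gradient noise needs only bounded variance.

(*iii*) **The optimal budget (Corollary 1).** The bounds match for $n\ge\kappa^{2/3}$ in high dimension. For $T$ steps and unit problem constants, the optimal cost is $\tilde\Theta(d(nT)^{1/6})$ throughout $\sqrt T\lesssim n\lesssim T^2$. Accelerated minibatch SGD uses $\tilde O(d(nT)^{1/4})$.

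## 2 Related work

**Linear speedup.** Accelerated minibatch SGD [5, 6] uses $O(\sqrt\kappa)$ rounds. Woodworth et al. [7] showed that, in the intermittent communication model, $\tilde\Omega(\sqrt\kappa)$ rounds are needed for more than a constant speedup. In that model, going below $d\sqrt\kappa$ bits thus requires messages much shorter than $d$ bits.

**Communication-optimal compression.** He et al. [9, 10] prove lower bounds for prescribed classes of compressors with heterogeneous data, and show that independent compressors can reduce uploads. Tyurin [12] proves limits on scalability for non-convex losses within a restricted family of methods. Sending different compressed models to different workers is used in [11, 13] for non-convex problems under additional structure.

**Unrestricted lower bounds.** Gaussian mean estimation gives $\Omega(d)$ bits per worker [8]. Salgia et al. [14] study uploads for non-smooth losses. Menart and Nikolov [15] give lower bounds for non-smooth losses when each minibatch is compressed separately. None of these bounds grows with $\kappa$ in the setting studied here.

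**Techniques.** Our hard function combines Nemirovski's chain [26] with a hidden-subspace penalty, as in [15, 16]. The counting of robustly independent vectors follows [16], and the rarely informative oracle follows [7, 17]. The protocol uses dyadic aggregation [20, 21], iterate averaging [22], randomized smoothing [19] and channel simulation [23]. The volume argument is modeled on Jarzynski's identity [24]. The exponent is related to the $(D/r)^{2/3}$ complexity of optimization with a ball oracle of radius $r$ [18].

## 3 Background on distributed SGD

A server and $n$ workers minimize $f:\mathbb R^d\to\mathbb R$. All workers sample from the same data distribution.

### 3.1 Assumptions

**Assumption 1 (Smooth convex loss).** The function $f$ is convex, $\nabla f$ is $L$-Lipschitz, and $f$ attains its minimum $f^\star$ at a point $x^\star$ with $\|x^\star\|\le D$.

**Assumption 2 (Bounded variance).** A query at $x$ returns $g(x,\xi)$, where $g$ is measurable and $\xi$ is a fresh sample. It satisfies $\mathbb E g(x,\xi)=\nabla f(x)$ and $\mathbb E\|g(x,\xi)-\nabla f(x)\|^2\le\sigma^2$.

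We write
$$\kappa=LD^2/\varepsilon\ge1,\qquad T_1=\sigma^2D^2/\varepsilon^2 .$$
When noise dominates, a single worker needs $\Theta(T_1)$ queries [5, 26]. The *speedup* of a method with $T$ parallel steps is $S=T_1/T$. It is *linear* if $S=\Omega(n)$.

## 4 A communication complexity model for the entire training

### 4.1 Protocols

A protocol has $T$ steps. In each step:

1. The server sends each worker a binary string.
2. Each worker makes one query, at a point determined by what it has seen.
3. Each worker sends the server a binary string.

Strings may be empty, and their lengths may be chosen adaptively. Computation and shared randomness are free. The server makes no queries, and it finally outputs a point $\hat x$.

The protocol is *$\varepsilon$-accurate* if $f(\hat x)-f^\star\le\varepsilon$ with probability at least $2/3$ on every instance. Its *traffic per worker* is the worst-case total length of all strings, divided by $n$. A broadcast is charged to every recipient.

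### 4.2 No protocol beats the cube root

**Theorem 1 (Lower bound).** There are absolute constants $c,C>0$ such that the following holds. Suppose an $\varepsilon$-accurate protocol has speedup $S$, and its workers never receive more than $B$ bits in total. Let $M$ be an integer with
$$2\le M\le c\min\{\kappa^{1/3},\,S/\sqrt n\},\qquad d\ge CM^4\log(2nT).$$
Then
$$B\ge \frac{c\,dSM}{\log(2nT)} .$$
This holds even if the server sees all of the workers' information for free.

*Remark 1.* Such a server can compute every message of an interactive peer-to-peer protocol and forward it with the sender's name. The theorem therefore covers those protocols too, at the loss of a factor $O(\log n)$.

### 4.3 Discussion

The hard function has $M$ directions that must be discovered in order. A query helps only if it has moved by about $DM^{-3/2}$ along the latest direction and lies even closer than that to a hidden subspace. Smoothness permits so thin a region when $M^3\lesssim\kappa$. Each new point near the subspace costs a worker $\Omega(d)$ bits of information, and linear speedup requires the average worker to help with $\Omega(M)$ directions.

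## 5 An optimal protocol and its convergence

### 5.1 A Gaussian absolute compressor

Let $\mathcal C_s(a)=a+\mathcal N(0,s^2I_d)$. Its error does not depend on $a$, so it is an absolute compressor in the sense of [1]. Like a hard threshold, it is cheap on small inputs.

**Lemma 1.** For $\alpha\in(0,1/2)$, a sender holding $a$ can give a receiver a sample within total variation distance $\alpha$ of $\mathcal C_s(a)$. This takes $\mathrm{poly}(d/\alpha)$ arithmetic operations and
$$O\Big(\log\frac d\alpha\cdot\Big[1+d\ln\Big(1+\frac{\|a\|^2}{s^2d}\Big)\Big]\Big)$$
bits. The bracket is at most $1+\|a\|^2/s^2$.

We analyze the protocol with the exact compressor and account for $\alpha$ at the end.

### 5.2 The algorithm

The protocol runs in stages, each of which halves the error on a strongly convex function. In this subsection and in Lemmas 2–4, $f$ is $\mu$-strongly convex and $\kappa=L/\mu$. A stage starts from a point $y$, independent of the stage's randomness, with $\mathbb Ef(y)-f^\star\le\Delta$.

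**Parameters.** Fix a large absolute constant $C_0$ and a small one $c_0$. Let $M$ and then $P$ be the smallest powers of two with
$$M\ge\kappa^{1/3}+\kappa^{1/2}n^{-1/4},\qquad P\ge C_0(1+\kappa/M^2)\log_2(MP).$$
A stage has $M$ *epochs* of $P$ iterations. Put $N=MP=2^J$ and $R^2=\Delta/\mu$, and set
$$m=\frac N{16},\quad \eta=\frac{96}{\mu N},\quad s^2=\frac{R^2}{J^2Md},\quad r^2=\frac{c_0R^2}{J^2M^3},\quad b=\max\Big\{1,\Big\lceil\frac{\sigma^2}{c_0n\mu\Delta N}\Big\rceil\Big\}.$$
Then $M\ge2$, $10\le J=O(\log 2\kappa)$ and $N=O(J\kappa/M)$.

**Blocks.** A *block* of level $\ell\in\{0,\dots,J-1\}$ is a set $I=\{k2^\ell+1,\dots,(k+1)2^\ell\}\subseteq[N]$. If $k$ is odd, $I^-$ is the preceding block of the same level. Otherwise $I^-=\emptyset$. Define
$$c_I=\eta\Big(2-\frac{\ell+1}{J}\Big),\qquad g_t=\frac1n\sum_i g_{i,t},\qquad G_I=\sum_{t\in I}g_t,$$
where $g_{i,t}$ is the gradient computed by worker $i$ below.

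> **Algorithm 1 (one stage).** The server draws $x_0\sim\mathcal N(y,(s/N)^2I_d)$ and $z_1\sim\mathcal N(y,s^2I_d)$. For $t=1,\dots,N$:
>
> 1. **Upload.** For each block $I$ starting at $t$, the server obtains $Y_I=w_I-c_IG_{I^-}$, with fresh $w_I\sim\mathcal N(0,s^2I_d)$. If $I^-=\emptyset$, it draws $Y_I$ itself. Otherwise worker $i$ sends $\mathcal C_{s\sqrt n}(-c_I\sum_{\tau\in I^-}g_{i,\tau})$, and the server averages.
> 2. **Update.** The server sets $u_t=z_1+\sum_{I\ni t}Y_I$ and $x_t=(mx_{t-1}+u_t)/(m+1)$.
> 3. **Download.** If $t$ is the $k$-th iteration of its epoch, worker $i$ learns $x_t+\beta_{i,t}$ as described below. Here $\beta_{i,t}$ is the $k$-th position of a random walk with steps $\mathcal N(0,\frac{r^2}{Pd}I_d)$, restarted in each epoch.
> 4. **Query.** Worker $i$ draws a fresh $\beta'_{i,t}\sim\mathcal N(0,\frac{(P-k)r^2}{Pd}I_d)$. It sets $g_{i,t}$ to the average of $b$ queries at $x_t+\beta_{i,t}+\beta'_{i,t}$.
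>
> The output is $\bar x=\frac1N\sum_{t=1}^N x_t$.

At most one block requires an upload in each iteration.

**Implementing the download.** Within an epoch, the vector $\bar u=z_1+\sum_{I\ni t,\,|I|\ge P}Y_I$ is constant. Define the *forecast* $\hat x_t=(m\hat x_{t-1}+\bar u)/(m+1)$, started from the last iterate before the epoch.

The server first sends that iterate and $\bar u$, each rounded to within distance $r/P$. Both sides compute from them a rounded forecast $\tilde x_t$, with $\|\tilde x_t-\hat x_t\|\le r/P$. In each iteration the server applies $\mathcal C_{r/\sqrt{Pd}}$, independently for each worker, to the increment of $x_t-\tilde x_t$. In the epoch's first iteration it uses $x_t-\tilde x_t$ itself. Adding the messages received so far in the epoch to $\tilde x_t$ gives exactly $x_t+\beta_{i,t}$.

### 5.3 Convergence results

Let $z_{t+1}=z_t-\eta g_t$ be the uncompressed sequence, and let $e_t=u_t-z_t$ be the error. Put
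$$V=\sum_t\mathbb E\|g_t\|^2,\qquad \Gamma=\sum_{|I|\le P}\frac{|I|}{P}\,\mathbb E\|G_I\|^2 .$$

**Lemma 2 (Error–gradient correlation).**
$$\sum_{t=1}^N\mathbb E\langle g_t,e_t\rangle\le\frac{3R^2}{\eta}+\eta V-\frac{\eta\Gamma}{8J}.$$

*Remark 2.* Bounding this sum by Cauchy–Schwarz and the total error $\sum_t\mathbb E\|e_t\|^2$ would lose a factor of about $\sqrt P$. The weights $c_I$ avoid that loss. They make the whole stage an almost volume-preserving map of its Gaussian inputs, and such a map cannot shrink those inputs much on average.

**Lemma 3 (One stage halves the error).** We have $\mathbb Ef(\bar x)-f^\star\le\Delta/2$ and $\eta^2\Gamma\le384JR^2$.

**Lemma 4 (Cost of one stage).** With message lengths as in Lemma 1, each worker sends and receives $\tilde O(dM+N)$ bits in expectation.

**Theorem 2 (Upper bound).** Let Assumptions 1 and 2 hold, let $\kappa=LD^2/\varepsilon$, and put $M=\kappa^{1/3}+\kappa^{1/2}n^{-1/4}$. For all $n$ and $d$ there is an $\varepsilon$-accurate protocol, using polynomially many arithmetic operations, with
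$$T=O\Big(\frac{T_1}{n}+\frac{\kappa}{M}\log^2(2\kappa)\Big)\qquad\text{and traffic per worker}\qquad\tilde O\Big(dM+\frac\kappa M\Big).$$

Combining the two theorems gives the main result.

**Corollary 1 (Optimal budget).** There are absolute constants $C_1,C_2$ such that the following holds. Let $T=\lceil C_1T_1/n\rceil$, and suppose that
$$\kappa\ge C_2,\qquad n\ge\kappa^{2/3},\qquad T\ge C_2\kappa^{2/3}\log^2\kappa,\qquad d\ge C_2\kappa^{4/3}\log(2nT).$$
Then the least traffic per worker of an $\varepsilon$-accurate $T$-step protocol is $\tilde\Theta(d\kappa^{1/3})$.

*Remark 3 (Strongly convex losses).* Both bounds carry over with $\kappa=L/\mu$ and $T_1=\sigma^2/(\mu\varepsilon)$, provided $D^2\ge\varepsilon/\mu$. For the upper bound, run $O(\log(2LD^2/\varepsilon))$ stages directly on $f$. For the lower bound, add $\frac\mu2\|x\|^2$ to an $(L-\mu)$-smooth convex instance of radius $\sqrt{\varepsilon/\mu}$. An $\varepsilon$-minimizer of the sum is a $\frac32\varepsilon$-minimizer of that instance.

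## 6 Conclusion

With many workers and in high dimension, linear speedup on smooth convex losses costs $\tilde\Theta(d\kappa^{1/3})$ bits per worker. Compression saves a factor of about $\kappa^{1/6}$ over accelerated minibatch SGD, and no adaptive schedule saves more in the worst case.

We have not determined the cost for $n\ll\kappa^{2/3}$, for $\sqrt\kappa\le T\ll\kappa^{2/3}$, or in low dimension. The protocol needs shared randomness, its constants are large, and we have not evaluated it experimentally.

## A Notations

We write $[N]=\{1,\dots,N\}$ and $t_+=\max\{t,0\}$. Vector norms are Euclidean, and matrix norms are operator norms. Unnumbered constants $c,C$ are absolute and may change between lines. A tilde hides factors polylogarithmic in $d$, $n$, $T$ and $LD^2/\varepsilon$.

## B Convergence analysis

### B.1 Overview of results

Section B.2 proves Lemma 1 and a uniform convergence lemma. Sections B.3–B.5 prove Lemmas 2–4, and §B.6 proves Theorem 2.

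The noise of $\mathcal C_s$ is independent of its input. We may therefore draw all the $w_I$, the walk steps, the $\beta'_{i,t}$ and the oracle samples independently in advance. Since $\nabla f$ grows at most linearly, all second moments below are finite by induction on $t$.

### B.2 Technical results

**Proof of Lemma 1.** Rescale so that $s=1$. By concavity,
$$\Lambda:=\sum_k\ln(1+a_k^2)\le d\ln(1+\|a\|^2/d).$$
Send the positions and integer parts of the coordinates with $|a_k|\ge1$. This takes $O((1+\Lambda)\log 2d)$ bits. The remaining vector has entries of size at most $1$ and squared norm $O(\Lambda)$. Split it greedily into $O(1+\Lambda)$ intervals, each of squared norm at most $2$, and send their endpoints.

For a piece $a'$, let $\varrho(Z)=\exp(\langle a',Z\rangle-\|a'\|^2/2)$ and $K=\lceil20d/\alpha\rceil$. Scan $K^2$ shared standard Gaussian vectors, accepting $Z$ with probability $\min\{1,\varrho(Z)/K\}$. Send the first accepted index, or an arbitrary index if there is none.

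We have $\mathbb E(\varrho-K)_+\le\mathbb E\varrho^2/K\le e^2/K$. So an accepted vector is within total variation distance $e^2/K$ of $\mathcal N(a',I)$. Each trial succeeds with probability at least $1/(2K)$, so all trials fail with probability at most $e^{-K/2}\le2/K$. Summing over at most $d$ pieces proves the lemma. ∎

**Lemma 5.** Let $\beta_1,\dots,\beta_n$ be independent $\mathcal N(0,\frac{r^2}{d}I_d)$ vectors, and put
$$\Xi(x)=\mathbb Ef(x+\beta_1)-\frac1n\sum_if(x+\beta_i).$$
For a fixed point $\hat x$, any $\lambda>0$, and any random point $X$, which may depend on the $\beta_i$,
$$\mathbb E\,\Xi(X)\le\lambda\,\mathbb E\|X-\hat x\|^2+\frac{CL^2r^2}{n\lambda}.$$

**Proof.** Put $a=Lr/\sqrt n$. The difference $\Xi(x)-\Xi(x')$ has mean zero and is $L\|x-x'\|/\sqrt n$-Lipschitz in $(\beta_1,\dots,\beta_n)$. By Gaussian concentration it is sub-Gaussian with variance proxy $a^2\|x-x'\|^2/d$.

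A ball of radius $\rho$ has entropy integral $O(\rho\sqrt d)$. Dudley's tail bound [25, Theorem 8.1.6] therefore gives
$$Z(\rho):=\sup_{\|x-\hat x\|\le\rho}|\Xi(x)-\Xi(\hat x)|\le Ca\rho(1+t)$$
with probability at least $1-2e^{-t^2}$. In particular, $\mathbb EZ(\rho)^3\le C(a\rho)^3$.

With $\rho_k=2^ka/\lambda$,
$$\Xi(X)-\Xi(\hat x)-\lambda\|X-\hat x\|^2\le Z(\rho_0)+\sum_{k\ge1}\big(Z(\rho_k)-\lambda\rho_{k-1}^2\big)_+ .$$
Since $(Z-t)_+\le Z^3/t^2$, term $k$ has expectation at most $C2^{-k}a^2/\lambda$. Also $\mathbb EZ(\rho_0)\le Ca^2/\lambda$ and $\mathbb E\,\Xi(\hat x)=0$. ∎

### B.3 Proof of Lemma 2

**The error as a sum of registers.** For $t\in I$, define
$$p_{I,t}=w_I-\frac\eta J\sum_{\tau\in I,\ \tau<t}g_\tau,\qquad w'_I=w_I-\frac\eta JG_I .$$
We claim that $e_t=\sum_{I\ni t}p_{I,t}$. Fix $\tau<t$. Exactly one block $I\ni t$ has $\tau\in I^-$. If its level is $\ell$, then $\tau$ and $t$ share exactly $J-1-\ell$ blocks. So the coefficient of $-g_\tau$ in $z_t+\sum_{I'\ni t}p_{I',t}$ is $\eta+(J-1-\ell)\eta/J=c_I$, as in $u_t$. This proves the claim.

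Expanding the squared norm at each register update and telescoping gives
$$\sum_t\mathbb E\langle g_t,e_t\rangle=\frac J{2\eta}Q+\frac\eta2V,\qquad Q:=\sum_I\mathbb E\big(\|w_I\|^2-\|w_I'\|^2\big).\tag{1}$$

**The change of volume.** Condition on $y$, on all $\beta_{i,t}$ and $\beta'_{i,t}$, and on all oracle samples. Then $g_t$ is a fixed measurable function of $x_t$. Iteration $t$ acts on the state $(x,z,(p_I)_I)$ in two steps.

- It replaces $x$ by $(mx+z+\sum_{I\ni t}p_I)/(m+1)$. This linear map has determinant $(m/(m+1))^d$.
- It translates $z$ and the $p_I$ with $I\ni t$ by functions of $x$. This is a bijection, and it preserves Lebesgue measure by Fubini's theorem.

So the map $\Phi:(x_0,z_1,(w_I))\mapsto(x_N,z_{N+1},(w'_I))$ is a bijection that multiplies volumes by $(1+1/m)^{-dN}\ge e^{-16d}$. Let $\pi$ be the Gaussian density of its input $\omega$. For every probability density $q$, Jensen's inequality gives
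$$\mathbb E\ln\frac{q(\Phi(\omega))}{\pi(\omega)}\le\ln\int q(\Phi(\omega))\,d\omega\le16d.\tag{2}$$

**Choosing $q$.** Let $\theta_I=|I|/(2P)$ for $|I|\le P$, and $\theta_I=0$ otherwise. Then $\theta_I\le\frac12$ and $\sum_I\theta_I\le JM/2$. Take $q$ to be the product of $\mathcal N(y,N^2s^2I_d)$ for each of the first two outputs and $\mathcal N(0,\frac{s^2}{1-\theta_I}I_d)$ for each $w'_I$.

Multiply (2) by $2s^2$, drop the nonnegative quadratic terms in $x_0-y$ and $z_1-y$, and remove the conditioning. Using $-\ln(1-\theta_I)\le2\theta_I$ and $2\ln N^3\le5J$, we get
$$Q+\sum_I\theta_I\mathbb E\|w_I'\|^2\le s^2d(32+5J+JM)+\frac{\mathbb E\|x_N-y\|^2+\mathbb E\|z_{N+1}-y\|^2}{N^2}.\tag{3}$$

Each gradient enters $u_t$ with coefficient at most $2\eta$ in absolute value, and $x_t$ is a convex combination of $x_0,u_1,\dots,u_t$. Hence
$$\mathbb E\|x_t-y\|^2\le2(J+1)s^2d+8\eta^2NV,\tag{4}$$
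and the same bound holds for $u_t$, $\bar u$ and $z_{t+1}$. Since $N\ge16J$, the last term of (3) is at most $s^2d+\eta^2V/J$.

Finally, $\|w'_I\|^2\ge\frac{\eta^2}{2J^2}\|G_I\|^2-\|w_I\|^2$. Therefore
$$Q+\frac{\eta^2\Gamma}{4J^2}\le s^2d\Big(33+5J+\frac32JM\Big)+\frac{\eta^2V}J\le\frac{6R^2+\eta^2V}{J},$$
where we used $J\ge10$ and $M\ge2$. Substituting into (1) proves the lemma. ∎

### B.4 Proof of Lemma 3

Define the convex $L$-smooth functions
$$f_t(x)=\frac1n\sum_i\mathbb E_{\beta'_{i,t}}f(x+\beta_{i,t}+\beta'_{i,t}),\qquad \bar f(x)=\mathbb Ef\big(x+\mathcal N(0,\tfrac{r^2}dI_d)\big).$$
Given everything before step 4 of iteration $t$, the vector $g_t$ has mean $h_t=\nabla f_t(x_t)$ and variance at most
$$\nu^2:=\frac{\sigma^2}{nb}+\frac{L^2r^2}n .$$
The variance of $\beta'_{i,t}$ is that of the remaining steps of the walk. So $f_t$ is a martingale within each epoch. Precisely, given everything before step 3 of iteration $t$, its mean is $f_{t-1}$, or $\bar f$ if $t$ begins an epoch.

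**Step 1: the basic inequality.** Telescoping $\|z_t-x^\star\|^2$ and using $\mathbb E\|y-x^\star\|^2\le2R^2$ gives
$$\sum_t\mathbb E\langle g_t,z_t-x^\star\rangle\le\frac{2R^2}\eta+\frac{\eta V}2.$$
Adding Lemma 2,
$$\sum_t\mathbb E\langle h_t,u_t-x^\star\rangle\le\frac{5R^2}\eta+\frac32\eta V-\frac{\eta\Gamma}{8J}.\tag{5}$$

Put $\delta_t=\nabla f_t(x_t)-\nabla f_t(x_{t-1})$. Since $u_t=x_t+m(x_t-x_{t-1})$, convexity and smoothness give
$$\langle h_t,u_t-x^\star\rangle\ge f_t(x_t)-f_t(x^\star)+m\big[f_t(x_t)-f_t(x_{t-1})\big]+\frac m{2L}\|\delta_t\|^2.\tag{6}$$

From $\|\nabla f(x)\|^2\le2L(f(x)-f^\star)$ and convexity, we get $f(x+v)-f^\star\ge\frac12(f(x)-f^\star)-L\|v\|^2$ for all $x,v$. Also $f(x^\star+v)-f^\star\le\frac L2\|v\|^2$. With $F_t=\mathbb Ef(x_t)-f^\star$, it follows that
$$\mathbb E[f_t(x_t)-f_t(x^\star)]\ge\tfrac12F_t-\tfrac32Lr^2.\tag{7}$$

By the martingale property,
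$$\sum_t\mathbb E[f_t(x_t)-f_t(x_{t-1})]=\mathbb E\bar f(x_N)-\mathbb E\bar f(x_0)-\mathcal A\ge-2\Delta-\mathcal A,\tag{8}$$
where $\mathcal A=\sum_{k=1}^M\mathbb E(\bar f-f_{kP})(x_{kP})$. The inequality uses $\bar f\ge f^\star$ and
$$\mathbb E\bar f(x_0)-f^\star\le\Delta+\tfrac L2(r^2+s^2d/N^2)\le2\Delta.$$

**Step 2: bounding $\mathcal A$.** Let $v_t=u_t-\bar u=\sum_{I\ni t,\,|I|<P}Y_I$. Since $w_I$ is independent of $G_{I^-}$,
$$U:=\sum_t\mathbb E\|v_t\|^2\le J\sum_{|I|<P}|I|\big(s^2d+4\eta^2\mathbb E\|G_{I^-}\|^2\big)\le P(R^2+4J\eta^2\Gamma).\tag{9}$$

Within an epoch, $q_t=x_t-\hat x_t$ starts from zero and satisfies $q_t=(mq_{t-1}+v_t)/(m+1)$. At the end of the epoch, therefore, $\|q_t\|^2\le\frac P{m^2}\sum_\tau\|v_\tau\|^2$, where the sum is over the epoch.

The forecast is independent of the epoch's walks. We condition on it and apply Lemma 5 to the endpoints of the walks, with $\lambda=m/(128J^2\eta P^2)$. Summing over the epochs gives
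$$m\mathcal A\le\frac{\lambda PU}m+\frac{CmML^2r^2}{n\lambda}\le\frac{R^2}\eta+\frac{\eta\Gamma}{32J}+CJ^2\eta NP\frac{L^2r^2}n.\tag{10}$$

**Step 3: bounding $V$.** Choose a power of two $H$ with $48JP\le H^2<192JP$. For large $C_0$ we have $H\le P$, so every block $I$ of length $H$ lies in one epoch. If $I$ starts at $t_0$, then
$$\sum_{t\in I}\|g_t\|^2\le\frac{\|G_I\|^2}H+\sum_{t\in I}\|g_t-h_{t_0}\|^2,$$
because the mean minimizes the sum of squared distances. Moreover,
$$h_t-h_{t_0}=\sum_{\tau=t_0+1}^t\delta_\tau+\sum_{\tau=t_0+1}^t\big[\nabla f_\tau(x_{\tau-1})-\nabla f_{\tau-1}(x_{\tau-1})\big].$$
The bracketed terms are martingale differences. Each averages $n$ independent $L$-Lipschitz functions of one walk step, so its variance is at most $L^2r^2/(nP)$. Thus
$$\mathbb E\|g_t-h_{t_0}\|^2\le3\nu^2+2H\sum_{\tau\in I}\mathbb E\|\delta_\tau\|^2.$$
Summing over the blocks of length $H$ gives
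$$V\le\frac{\Gamma}{48J}+3N\nu^2+384JP\sum_t\mathbb E\|\delta_t\|^2.\tag{11}$$

**Step 4: conclusion.** For large $C_0$, the choice of $P$ ensures $576\eta JP\le m/(2L)$. So the $\delta_t$ terms in (6) absorb those from (11). Combining (5)–(11),
$$\frac12\sum_tF_t+\frac{\eta\Gamma}{16J}\le2m\Delta+\frac{6R^2}\eta+CN\Big(Lr^2+\frac{\eta\sigma^2}{nb}+J^2\eta P\frac{L^2r^2}n\Big).$$
The first two terms on the right sum to $3N\Delta/16$. Since $M^3\ge\kappa$ and $nM^4\ge\kappa^2$,
$$Lr^2\le c_0\Delta,\qquad\frac{\eta\sigma^2}{nb}\le96c_0\Delta,\qquad J^2\eta P\frac{L^2r^2}n=\frac{96c_0\kappa^2\Delta}{nM^4}\le96c_0\Delta.\tag{12}$$
For small $c_0$, the right side is therefore at most $N\Delta/4$. Convexity gives $\mathbb Ef(\bar x)-f^\star\le\Delta/2$. Also $\eta^2\Gamma\le4J\eta N\Delta=384JR^2$. ∎

### B.5 Proof of Lemma 4

Each worker exchanges $O(N)$ messages, so the additive term in Lemma 1 contributes $\tilde O(N)$.

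**Uploads.** Let $a_{i,I}=\sum_{t\in I}g_{i,t}$. The vector $g_{i,t}$ equals $\nabla f(x_t)$, plus oracle noise, plus a vector of norm at most $L\|\beta_{i,t}+\beta'_{i,t}\|$. So both $a_{i,I}$ and its average $G_I$ are within mean squared distance $2|I|\sigma^2/b+2|I|^2L^2r^2$ of $\sum_{t\in I}\nabla f(x_t)$. Hence
$$\sum_{|I|\le P}\frac{c_I^2\,\mathbb E\|a_{i,I}\|^2}{ns^2}\le\frac{C\eta^2}{ns^2}\Big(P\Gamma+\frac{JN\sigma^2}b+NPL^2r^2\Big)\le\frac{CJR^2}{s^2}\Big(1+\frac Pn\Big),$$
by Lemma 3 and (12). Since $P=O(J\sqrt n)$, this is $O(J^4dM)$.

There are fewer than $M$ longer blocks. Each is a union of at most $M$ epochs, so its normalized second moment is at most $d\cdot\mathrm{poly}(N)$. By the logarithmic bound in Lemma 1 and Jensen's inequality, each costs $\tilde O(d)$ bits.

**Downloads.** Rounding a vector $x$ to within distance $r/P$ takes $O(d\log(2+P\|x\|/r))$ bits. Blocks of length one show that $V\le P\Gamma$. By (4) and Jensen's inequality, the $2M$ rounded vectors cost $\tilde O(dM)$ bits.

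Within an epoch, $q_t-q_{t-1}=(v_t-q_t)/m$. Also $\sum\|q_t\|^2\le\sum\|v_t\|^2$, because $q$ is the convolution of $v$ with a nonnegative kernel of total mass at most one. Each compressed increment differs from $q_t-q_{t-1}$ by at most $2r/P$. The expected sum of their normalized squared norms is therefore at most
$$\frac{Pd}{r^2}\Big(\frac{8U}{m^2}+\frac{8Nr^2}{P^2}\Big)=O(J^4dM),$$
since $U=O(J^2PR^2)$ by (9) and Lemma 3. Lemma 1 completes the proof. ∎

### B.6 Final convergence result

**Proof of Theorem 2.** Apply Algorithm 1 to $f+\frac\mu2\|x\|^2$ with $\mu=\varepsilon/D^2$. This function has condition number $\kappa+1$, and its minimizer has norm at most $D$. Start from $y=0$ with $\Delta=(L+\mu)D^2/2$, and halve $\Delta$ until it is at most $\varepsilon/20$.

This takes $O(\log2\kappa)$ stages. Each has $Nb\le N+\sigma^2/(c_0n\mu\Delta)$ steps, and summing the geometric series gives the stated $T$. By Markov's inequality, the regularized error is at most $\varepsilon/2$ with probability at least $0.9$. The error for $f$ is then at most $\varepsilon$.

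Stop the protocol if its total traffic would exceed ten times the bound on its expectation from Lemma 4. This happens with probability at most $0.1$. Finally, choose $1/\alpha$ to be ten times the total number of messages. The implemented run can then be coupled to the exact run except with probability $0.1$. The success probability is at least $0.7$. ∎

## C Proof of the lower bound

The notation in this section is independent of Appendix B. We rescale so that $D=1$.

### C.1 The hard instance

Set
$$\delta=\frac1{8M^{3/2}},\qquad\rho=\frac\delta{2000},\qquad\gamma=4\varepsilon\sqrt M,\qquad G=\frac{8\varepsilon}\rho .$$
Let $A$ be a $\lfloor d/2\rfloor\times d$ matrix with independent $\mathcal N(0,1/d)$ entries. Let $u_1,\dots,u_M$ be uniformly random orthonormal vectors in $\ker A$, and let $\mathcal K$ be the unit ball of $\ker A$.

Let $h(t)=t^2/(2\rho)$ for $t\le\rho$, and $h(t)=t-\rho/2$ otherwise. Let $H(0)=0$ and $H'(t)=\min\{1,t_+/\varepsilon\}$. For $0\le k\le M$, define
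$$\phi(x)=G\,h(\mathrm{dist}(x,\mathcal K))-4\varepsilon,$$
$$\psi_k(x)=\gamma\max_{w}\Big\{\sum_{i=1}^Mw_i\big(\mathbf 1_{i\le k}\langle u_i,x\rangle-i\delta\big)-\frac\delta4\|w\|^2\Big\},$$
$$f_k=\phi+H(\psi_k-\phi),$$
where $w$ ranges over the probability simplex. The instance is $f=f_M$, and we put $f_{M+1}=f$.

The function $\phi$ is convex, $G$-Lipschitz and $(G/\rho)$-smooth. It is negative exactly when $\mathrm{dist}(x,\mathcal K)<\rho$. Each $\psi_k$ is convex, $\gamma$-Lipschitz and $(2\gamma/\delta)$-smooth.

The map $(a,b)\mapsto a+H(b-a)$ is convex and nondecreasing in both arguments, so $f_k$ is convex. Its gradient is
$$\nabla f_k=\nabla\phi+H'(\psi_k-\phi)\,(\nabla\psi_k-\nabla\phi).\tag{13}$$
Thus $\|\nabla f_k\|\le G$, and the smoothness constant is at most $G/\rho+2\gamma/\delta+4G^2/\varepsilon\le C\varepsilon M^3\le L$.

We have $f\ge\phi\ge-4\varepsilon$, with equality at the unit vector $-M^{-1/2}\sum_iu_i$. So Assumption 1 holds, and $f^\star=-4\varepsilon$.

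Let $k(x)$ be the largest $i$ with $|\langle u_i,x\rangle|>\delta/8$. Set $k(x)=0$ if there is no such $i$ or if $\|x\|>4$.

**Lemma 6.** With $k=k(x)$:

(a) $\nabla f(x)=\nabla f_{k+1}(x)$.

(b) $\|\nabla f_{k+1}(x)-\nabla f_k(x)\|\le4002\gamma$, and the difference is zero if $\phi(x)\ge0$.

(c) If $k<M$, then $f(x)-f^\star>\varepsilon$.

**Proof.** If $\|x\|>4$, then $\phi(x)\ge G\|x\|/2\ge\psi_j(x)$ for all $j$, and all claims follow. The case $k=M$ is trivial. So assume $\|x\|\le4$ and $k<M$.

Call the coefficient of $w_i$ the *score* of $i$. By the optimality conditions, an index has weight zero if another score exceeds its own by at least $\delta/2$.

In both $\psi_M$ and $\psi_{k+1}$, the score of $k+1$ exceeds all later scores by at least $3\delta/4$. The two functions therefore have the same value and gradient at $x$. This gives (a).

Since $|\psi_{k+1}(x)-\psi_k(x)|\le\gamma\delta/8$, equation (13) bounds the difference in (b) by $2\gamma+2G\gamma\delta/(8\varepsilon)=4002\gamma$.

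Now let $\phi(x)\ge0$. All scores beyond $k$ are at most $-7\delta/8$. If some score up to $k$ is positive, the later indices have weight zero in both $\psi_k$ and $\psi_{k+1}$, so their values and gradients agree. Otherwise both functions are at most $0\le\phi(x)$, and both gradients in (b) equal $\nabla\phi(x)$.

For (c), putting all the weight on index $M$ gives $\psi_M(x)\ge-2\gamma M\delta=-\varepsilon$. Hence $f(x)\ge\psi_M(x)-\varepsilon/2\ge-3\varepsilon/2$. ∎

**The oracle.** Let $p=2(4002\gamma)^2/\sigma^2$. Then $pT=CM/S\le\frac12$ if the constant $c$ in Theorem 1 is small. With $k=k(x)$, the oracle returns
$$\nabla f_k(x)+\frac\chi p\big(\nabla f_{k+1}(x)-\nabla f_k(x)\big)+\mathcal N\Big(0,\frac{\sigma^2}{2d}I_d\Big),\qquad\chi\sim\mathrm{Bernoulli}(p).\tag{14}$$
By Lemma 6, it satisfies Assumption 2.

### C.2 Accuracy requires many well-placed queries

We define a modified run with a counter $K$, initially zero. For a query $x$, compute $k$ as above, but using only indices $i\le K$. Call the query *active* if $k=K<M$ and $\phi(x)<0$.

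If $k=K$ and the query is not active, answer with $\nabla f_K(x)$ plus the Gaussian noise. Otherwise answer by (14). After any step that contains an active query with $\chi=1$, increase $K$ by one. *Phase $k$* consists of the steps in which $K=k$.

Every query made while $K<i$ is a function of $A$, of $u_1,\dots,u_{i-1}$, and of randomness independent of the instance. So is the output, if the counter never reaches $i$. Given these, $u_i$ is uniform on the unit sphere of a subspace of dimension at least $d/4$. For a fixed subspace $W$ of dimension at most $M$, a $\frac12$-net and concentration on the sphere give
$$\Pr\big(\|\Pi_Wu_i\|>\delta/64\big)\le5^Me^{-cd\delta^2},$$
where $\Pi_W$ is the orthogonal projection.

Let $\mathcal E$ be the event that $\|A\|\le2$ and that, for every $i$, we have $\|\Pi_Wu_i\|\le\delta/64$ whenever $W$ is either

- the span of at most $M$ queries made by one worker while $K<i$, or
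- the span of the output, if the counter ends below $i$.

There are at most $2Mn(T+1)^M$ such pairs $(i,W)$. Since $d\ge CM^4\log(2nT)$, a union bound gives $\Pr(\mathcal E)\ge0.95$.

On $\mathcal E$, the restricted index of every query equals $k(x)$. By Lemma 6(b) and induction on the steps, the modified run then equals the true run. By Lemma 6(c), an accurate output on $\mathcal E$ requires the counter to reach $M$. From here on we work with the modified run.

A given phase ends with at most $1/(100p)$ active queries with probability at most $1/100$. By Markov's inequality, this happens for more than half of the phases $1,\dots,M-1$ with probability at most $1/50$. So, with probability at least $1/2$, the event $\mathcal E$ holds and at least $(M-1)/2$ of these phases contain more than $1/(100p)$ active queries.

Let phase $k$ last $\tau_k$ steps, and let $n_k$ workers make an active query in it. It has at most $n_k\tau_k$ active queries, and $\sum_k\tau_k\le T$. On the event just described, Cauchy–Schwarz gives
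$$\sum_{k=1}^{M-1}n_k\ge\frac1T\Big(\sum_{k=1}^{M-1}\sqrt{n_k\tau_k}\Big)^2\ge\frac{(M-1)^2}{400pT}\ge2c_1MS\tag{15}$$
for an absolute constant $c_1>0$.

Let $m_j$ be the largest $m\le M$ such that worker $j$ has queries $y_1,\dots,y_m$ with
$$\|Ay_l\|\le\frac\delta{1000},\qquad\mathrm{dist}\big(y_l,\mathrm{span}(y_1,\dots,y_{l-1})\big)\ge\frac\delta{16}\qquad(l\le m).\tag{16}$$

On $\mathcal E$, choose in order one active query of worker $j$ from each phase $k\ge1$ in which it has one. These queries satisfy (16). Indeed, $\|Ay_l\|\le2\rho$. For the second condition, if $y_l$ is from phase $k$, then $|\langle u_k,y_l\rangle|>\delta/8$. Its projection onto the span of the earlier queries has norm at most $4$, so it contributes at most $\delta/16$ to this inner product.

Therefore (15) yields
$$\sum_j\mathbb Em_j\ge c_1MS.\tag{17}$$

### C.3 Well-placed queries require many bits

Fix a worker $j$, and let $B_j$ be the number of bits it receives. Let $\mathcal N_j$ be the event that all its coins $\chi$ are zero. This event is independent of $A$ and fails with probability at most $pT$.

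The worker's *view* consists of its random seeds, the strings it receives and its oracle answers. Its queries are determined by its view. Define a reference law $\mathbb Q$ for the view, independent of $A$, as follows.

- The seeds have their true law.
- The answers are pure $\mathcal N(0,\frac{\sigma^2}{2d}I_d)$ noise.
- Each incoming string is generated by repeatedly appending a uniform bit with probability $1/(nT+1)$, and stopping otherwise.

Let $\mathbb P_j$ be the joint law of $A$ and the view, given $\mathcal N_j$. We bound its divergence from $\mathbb P_A\times\mathbb Q$ by the chain rule.

The strings contribute at most their expected negative log-probability under $\mathbb Q$. Given the entire past, each answer is Gaussian with a mean of norm at most $G$. By convexity of relative entropy, it contributes at most $dG^2/\sigma^2$. Since $TG^2/\sigma^2=CM^3/S$,
$$\mathrm{KL}(\mathbb P_j\,\|\,\mathbb P_A\times\mathbb Q)\le\mathbb E[B_j\mid\mathcal N_j]\ln(2nT+2)+\frac1n+\frac{CdM^3}S.\tag{18}$$

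Under $\mathbb P_A\times\mathbb Q$, the queries are independent of $A$. Fix queries that satisfy the distance condition in (16), and put $d'=\lfloor d/2\rfloor\ge d/3$. Given $Ay_1,\dots,Ay_{l-1}$, the vector $Ay_l$ is Gaussian with covariance at least $\frac{\delta^2}{256d}I_{d'}$. A ball of radius $t$ in $\mathbb R^{d'}$ has volume at most $(2\pi et^2/d')^{d'/2}$. Multiplying by the maximum density gives
$$\Pr\big(\|Ay_l\|\le\delta/1000\ \big|\ Ay_1,\dots,Ay_{l-1}\big)\le(768e\cdot10^{-6})^{d'/2}\le e^{-d}.$$

A union bound over sequences of queries shows that $m_j\ge m$ has probability at most $(Te^{-d})^m$ under the product law. Since $d\ge C\log(2nT)$,
$$\ln\mathbb E_{\mathbb P_A\times\mathbb Q}\,e^{dm_j/2}\le\sum_{m\ge1}(Te^{-d/2})^m\le\frac1n .$$

Apply the inequality $\mathbb E_{\mathbb P}X\le\mathrm{KL}(\mathbb P\|\mathbb P')+\ln\mathbb E_{\mathbb P'}e^X$ with $X=dm_j/2$. Together with (18), it gives
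$$\frac d2\,\mathbb E[m_j\mid\mathcal N_j]\le\mathbb E[B_j\mid\mathcal N_j]\ln(2nT+2)+\frac{CdM^3}S+\frac2n .$$

The complement of $\mathcal N_j$ contributes at most $MpT\le CM^2/S$ to $\mathbb Em_j$. Multiply the last inequality by $\Pr(\mathcal N_j)$, sum over the workers, and use (17):
$$c_1MS\le\frac{2B\ln(2nT+2)}d+\frac{CnM^3}S+\frac4d .$$
If the constant in $M\le cS/\sqrt n$ is small enough, the last two terms sum to at most $c_1MS/2$. Hence
$$B\ge\frac{c_1\,dSM}{4\ln(2nT+2)},$$
which proves Theorem 1. ∎
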